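# On Infinite-Width Langevin Training

Claude

*Autonomous unpublished manuscript*

## Abstract

*Langevin training* is gradient flow with weight decay and Gaussian noise. For a wide network at low temperature, its early stage is expected to follow the neural tangent kernel (NTK), while its equilibrium is the Bayesian posterior of the neural network Gaussian process (NNGP). In between, the noise resamples every weight, and linearization at initialization does not apply. Avidan, Li and Sompolinsky used a replica calculation to predict that the whole evolution is governed by a two-time kernel, the *neural dynamical kernel*. We prove this prediction at every fixed depth, for ReLU and smooth activations, and extend it from the squared loss to smooth convex losses. The outputs converge in law to the solution of a Volterra equation driven by a Gaussian process. At width $n$ the error is $\tilde O(n^{-1/6})$, uniformly over the infinite time horizon. The sample size and the inverse temperature may grow polynomially with the width, and no eigenvalue condition is imposed on the data. The main step shows that, at any given time, the trained weights are with high probability close to those of an untrained network driven by the same noise.

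## 1 Introduction

Wide neural networks have two standard descriptions. Under gradient flow, a network behaves like a kernel method with the NTK [1, 2]. Under Bayesian inference with a Gaussian prior, it behaves like a Gaussian process with the NNGP kernel [3, 4, 5]. The two kernels are different, and so are their predictions.

A single algorithm should pass through both. If $V$ is the training loss divided by the temperature and $\omega$ is a Brownian motion, the Langevin dynamics are

$$
d\theta_t=-\big(\theta_t+\nabla V(\theta_t)\big)\,dt+\sqrt2\,d\omega_t. \tag{1}
$$

At low temperature and short times, Eq. 1 is close to gradient flow. Its stationary law is the posterior. What function does a wide network compute at the times in between?

Avidan, Li and Sompolinsky [6] proposed an answer for the squared loss. Using a replica and path-integral calculation, they obtained integral equations whose memory kernel interpolates between the two classical regimes. To our knowledge, this prediction has not been proved.

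There are two obstacles. First, every weight moves by order one in a time of order one, so the trajectory leaves the neighborhood in which NTK estimates hold. Second, the horizon is infinite. The diffusion eventually visits regions where concentration estimates fail, and the loss is not convex in the weights, so a union bound over time is not enough.

Our contributions:

1. We show that Langevin training is lazy relative to a moving point. At any given time, with high probability, the weights are within distance $O(\sqrt{\log n})$ of the solution of Eq. 1 with the same noise and no data (Thm. 1).
2. We prove the prediction of [6] with a polynomial rate that is uniform over all times (Thm. 2). The result gives the joint law at several times and inputs, and covers deep ReLU networks with any initial variance.
3. We extend the limit to smooth convex losses, including the logistic loss, for which the limiting equation is nonlinear.
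4. We deduce that one training run follows the NTK dynamics at first and then converges exponentially to the NNGP posterior. For the squared loss, we give an explicit family of kernel regressions that joins the two.

### 1.1 Related Works

**Kernel limits.** Finite-width NTK estimates for deep networks appear in [7, 8, 9]. We adapt three devices from these papers: counting the gates that change, removing a low-rank part of each weight matrix, and bounding backpropagated vectors coordinatewise. Quantitative Gaussian approximation is proved at initialization in [10]. For noiseless training with one hidden layer, it is proved over times polynomial in the width in [11]. Littwin et al. [12] derived the kernels of a wide network whose weights form a Gaussian process in an auxiliary input. Our covariance recursion is theirs, with time as that input, and Lem. 4 is a quantitative statement of the same kind.

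**Noisy training.** The equilibrium of noisy training is related to the NNGP and its finite-width corrections in [13]. The kernel-like behavior of noisy two-layer training is studied through mean-field equations in [14, 15]. For deep networks, Hron et al. [16] show that the weight posterior approaches the prior after a change of variables. Tiwary, Jhajharia and Banerjee [17] bound the Poincaré constant of a wide classification posterior by that of the prior plus $O(n^{-1/3})$. Tsipory et al. [18] prove convergence of the empirical loss under Langevin dynamics at finite width. These results for deep networks concern the equilibrium, the speed of approach to it, or the loss. They do not identify the law of the predictions at intermediate times.

Harel et al. [19] used invariance of the Gibbs measure to bound the divergence from the initial law at all times, and deduced generalization bounds. We use this observation in the proof of Thm. 1, together with Gaussian concentration.

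## 2 Setup

**Neural networks.** We consider a fully connected network with $L\ge1$ hidden layers of width $n$:

$$
z^1=W^1x,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=n^{-1/2}W^{l+1}h^l,\qquad f(x;\theta)=z^{L+1}\in\mathbb R .
$$

The vector $\theta$ collects all weights, and $|\cdot|$ is the Euclidean norm. All inputs lie in $\mathbb R^{n_0}$ and satisfy $\kappa^{-1}\le|x|\le\kappa$ for a fixed $\kappa\ge1$.

The activation $\sigma$ is Lipschitz and not identically zero. We assume there is a finite set of *kinks* such that $\sigma'$ is Lipschitz on each interval of its complement. At a kink, $\sigma'$ is the right derivative. This includes ReLU, Leaky ReLU, tanh, erf and GELU. The symbol $\nabla f$ denotes the weight gradient computed by backpropagation.

**Losses.** The training inputs $x_1,\dots,x_N$ are otherwise arbitrary and may repeat. Fix $\beta\ge1$. Each loss $\ell_i:\mathbb R\to[0,\infty)$ is convex, has a $\beta$-Lipschitz derivative, and satisfies $\ell_i(0)\le\beta$. Examples are $\frac\beta2(s-y_i)^2$ and $\beta\log(1+e^{-y_is})$ with $|y_i|\le1$. Put

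$$
\mathcal L(F)=\sum_{i=1}^N\ell_i(F(x_i)),\qquad V(\theta)=\mathcal L(f(\cdot;\theta)),\qquad B=\beta N .
$$

**Optimization.** All layers follow Eq. 1, starting from $\theta_0\sim\mathcal N(0,\alpha I)$, independent of $\omega$, with $\alpha>0$ fixed. In the time variable $\tau=\beta t$, this is gradient flow on $V/\beta$ with weight decay and temperature $1/\beta$. The prior is $\gamma=\mathcal N(0,I)$. Any other prior variance reduces to this case by rescaling the weights, time, the inputs and $\sigma$.

We use the following standard facts about gradient diffusions with a locally Lipschitz potential and a finite Gibbs measure [20, 21]. Eq. 1 has a unique strong solution, which does not explode. The measure $e^{-V}\gamma$ is invariant. For fixed $n$, the law of $\theta_t$ converges in total variation to the posterior $\pi_n\propto e^{-V}\gamma$.

**Distance and constants.** We compare laws on $\mathbb R^k$ by

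$$
\mathsf d(X,Y)=\inf\ \mathbb E\min(1,|X-Y|),
$$

where the infimum is over couplings. This distance metrizes convergence in law. Constants $C$ depend only on $L,\sigma,\kappa,\alpha$ and $k$. They do not depend on time, $n$, $n_0$, $N$, $\beta$ or the data. Throughout, $n\ge3$.

## 3 Dynamics of the Weights

Let $\xi$ be the Ornstein–Uhlenbeck process obtained by removing the data from Eq. 1:

$$
d\xi_t=-\xi_t\,dt+\sqrt2\,d\omega_t,\qquad \xi_0=\theta_0 .
$$

Its coordinates are independent centered Gaussian processes with covariance

$$
m(t,s)=e^{-|t-s|}+(\alpha-1)e^{-(t+s)}. \tag{2}
$$

Both $\theta_t$ and $\xi_t$ travel far from initialization. The following theorem shows that they travel together.

**Theorem 1 (Laziness at all times).** *Suppose that $n\ge(B\log n)^{10}$. For every $t\ge0$, with probability at least $1-C/n$,*

$$
\sup_{(t-\log n)_+\le s\le t}|\theta_s-\xi_s|^2\le CB\log n .
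$$

For short times, this follows from an energy inequality in a ball around $\xi_t$. For long times, we show that most of the law of $\theta_t$ is dominated by a controlled multiple of $\gamma$. Gaussian concentration then places a new Gaussian vector near $\theta_t$, whatever excursions occurred earlier. We restart the local argument from that vector. The new reference process merges with $\xi$ because the two share their noise.

## 4 The Infinite-Width Limit

### 4.1 The Kernels

Let $p=(t,x)$ and $p'=(s,x')$. Set $K^1(p,p')=m(t,s)\,x\cdot x'$ and $\Theta^1(p,p')=x\cdot x'$. For $1\le l\le L$, let $(Z,Z')$ be a centered Gaussian pair whose covariance is $K^l$ restricted to $\{p,p'\}$, and define

$$
\begin{aligned}
Q^l&=\mathbb E[\sigma(Z)\sigma(Z')], & \dot Q^l&=\mathbb E[\sigma'(Z)\sigma'(Z')],\\
K^{l+1}&=m(t,s)\,Q^l, & \Theta^{l+1}&=Q^l+m(t,s)\,\dot Q^l\,\Theta^l .
\end{aligned} \tag{3}
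$$

Write $K=K^{L+1}$ and $\Theta=\Theta^{L+1}$. By the Schur product theorem, both are positive semidefinite kernels on time–input pairs. The function $e^{-|t-s|}\Theta(p,p')$ is the neural dynamical kernel of [6]. At $t=s=0$, $\Theta$ is the NTK at initialization. With $m\equiv1$, $K$ is the NNGP kernel of the prior.

### 4.2 The Limiting Equation

Let $G_t(x)$ be a centered Gaussian process with covariance $K$. Define $F$ by

$$
F_t(x)=G_t(x)-\sum_{i=1}^N\int_0^t e^{-(t-s)}\,\Theta\big((t,x),(s,x_i)\big)\,\ell_i'\big(F_s(x_i)\big)\,ds. \tag{4}
$$

By Lem. 2 below, this equation has a unique locally bounded solution. Set

$$
\delta_n=\left(\frac{(B\log n)^{10}}{n}\right)^{1/6}.
$$

**Theorem 2 (Time-uniform infinite-width limit).** *For all times $t_1,\dots,t_k\ge0$ and all inputs $\bar x_1,\dots,\bar x_k$,*

$$
\mathsf d\Big(\big(f(\bar x_j;\theta_{t_j})\big)_{j\le k},\ \big(F_{t_j}(\bar x_j)\big)_{j\le k}\Big)\le C\delta_n .
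$$

For the squared loss, Eq. 4 is linear and $F$ is Gaussian. After the time change $\tau=\beta t$, its mean solves the integral equations of [6], and their generating functional is the path-integral form of Eq. 4. The times in Thm. 2 may depend on $n$ in any way.

### 4.3 From the NTK to the NNGP

Write $\bar X=(\bar x_1,\dots,\bar x_k)$. Let $\Pi$ be the law on $\bar X$ of the NNGP prior reweighted by $e^{-\mathcal L}$. Let $\bar F$ be the NTK flow for the losses $\bar\ell_i=\ell_i/\beta$:

$$
\partial_\tau\bar F_\tau(x)=-\sum_i\Theta\big((0,x),(0,x_i)\big)\,\bar\ell_i'(\bar F_\tau(x_i)),\qquad \bar F_0=G_0 .
$$

**Corollary 1 (The two phases).** *For all $\tau,t\ge0$,*

$$
\mathsf d\big(f(\bar X;\theta_{\tau/\beta}),\bar F_\tau(\bar X)\big)\le C\delta_n+C_{N,\tau}\,\beta^{-1/2}, \tag{5}
$$

$$
\mathsf d\big(f(\bar X;\theta_t),\Pi\big)\le C\delta_n+CB^{3/2}e^{-t/4}. \tag{6}
$$

*Here $C_{N,\tau}$ may also depend on $N$ and $\tau$.*

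For fixed data and temperature, the limits $n\to\infty$ and $t\to\infty$ may therefore be taken in either order, or jointly at any relative speed. If $N$ is fixed and $\beta=n^c$ with $0<c<1/10$, the same run follows the NTK at times of order $1/\beta$ and samples the NNGP posterior at times $t\gg\log n$.

For the squared loss, the intermediate regime also has a closed form. When $\alpha=1$, the kernel $\Theta$ depends on the times only through $\rho=e^{-|t-s|}$. Denote it by $\Theta_\rho(x,x')$, and write $X=(x_1,\dots,x_N)$.

**Corollary 2 (An interpolating family of kernels).** *Let $\alpha=1$ and $\ell_i(s)=\frac\beta2(s-y_i)^2$. Let $S$ be an independent exponential time of rate $q>0$. Then*

$$
\mathbb E F_S(x)=\mathcal K_q(x,X)\big(\mathcal K_q(X,X)+\beta^{-1}I\big)^{-1}y,\qquad \mathcal K_q=\int_0^1\rho^q\,\Theta_\rho\,d\rho .
$$

*As $q\to\infty$, $q\mathcal K_q$ tends to the NTK. As $q\to0$, $\mathcal K_q$ tends to the NNGP kernel.*

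## 5 Conclusions

We proved that the neural dynamical kernel describes Langevin training of wide networks over the entire time axis. The weights forget their initial values, but the effect of the data remains a small displacement from a Gaussian process in weight space.

The exponents $1/6$ and $10$ are not claimed to be optimal. The depth is fixed, time is continuous, and $\beta N$ must be below a power of the width. This includes the regime of [6], in which the width tends to infinity first. A bound that is uniform over all temperatures at a given width remains open.

## A Proofs of the Main Results

**Terminology and Notations.** Put $\lambda=\log n$. In proving the two theorems, we may assume that $n$ is large and that $B\lambda\le n^{1/10}$, since otherwise there is nothing to prove. A bound holds *with overwhelming probability* (w.o.p.) if, for each fixed $A$, it holds with probability at least $1-n^{-A}$ for suitable constants and all large $n$.

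The part of $W^1$ orthogonal to the training and test inputs does not affect the outputs on them, and it is the same in $\theta$ and $\xi$. We discard it. Thus $n_0\le N+k\le n$, and there are at most $Cn^2$ parameters.

Backpropagation is given by

$$
u^{L+1}=1,\qquad b^l=(W^{l+1})^\top u^{l+1},\qquad u^l=n^{-1/2}\sigma'(z^l)\odot b^l .
$$

The blocks of $\nabla f$ are $u^1x^\top$ and $n^{-1/2}u^{l+1}(h^l)^\top$. A Lipschitz function of one variable has zero derivative almost everywhere on each of its level sets. Hence the chain rule holds almost everywhere along every segment in weight space, even with kinks. In particular, increments of $f$ are line integrals of $\nabla f$.

The assumptions on the losses give $|\ell_i'|^2\le2\beta\ell_i$. Consequently,

$$
\sum_i|\ell_i'(F(x_i))|\le\sqrt{2B\,\mathcal L(F)},\qquad \ell_i(s)\le\beta(2+s^2). \tag{7}
$$

We use three classical results. Below, $A^r$ is the closed $r$-neighborhood of a set $A$.

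* **Powers–Størmer inequality [22].** For positive semidefinite matrices, $\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|_{\rm HS}^2\le\|\Sigma-\hat\Sigma\|_{\rm tr}$.
* **Gaussian concentration [23].** For closed $A$, $\gamma(A)\,(1-\gamma(A^r))\le e^{-r^2/4}$.
* **Strassen's theorem [24].** If probability measures satisfy $\mu(A)\le\nu(A^r)+\eta$ for every closed $A$, they have a coupling $(Y,Y')$ with $\mathbb P(|Y-Y'|>r)\le\eta$.

### A.1 Useful Lemmas

**Lemma 1.** *Consider centered Gaussian pairs whose variances lie in a fixed compact subset of $(0,\infty)$. If the covariance entries change by at most $\eta$, then $\mathbb E[\sigma(Z)\sigma(Z')]$ changes by at most $C\eta$, and $\mathbb E[\sigma'(Z)\sigma'(Z')]$ changes by at most $C\sqrt\eta$.*

*Proof.* We may assume that $\eta$ is small. Write $Z=aY_1$ and $Z'=a'(Y_1\cos\varphi+Y_2\sin\varphi)$, with independent standard Gaussians $Y_1,Y_2$ and $\varphi\in[0,\pi]$. The numbers $a$, $a'$ and $\cos\varphi$ change by $O(\eta)$.

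The first expectation is Lipschitz in $a$ and $a'$ because $\sigma$ is Lipschitz. By Gaussian integration by parts, its derivative in $\cos\varphi$ is $aa'\,\mathbb E[\sigma'(Z)\sigma'(Z')]$, which is bounded. This proves the first claim.

The angle changes by $O(\sqrt\eta)$. Thus each variable $U\in\{Z,Z'\}$ is replaced by $\tilde U=(1+c)U+Y$, where $Y$ is independent of $U$ and $|c|+\|Y\|_{L^2}\le C\sqrt\eta$. If a kink $e$ lies between $U$ and $\tilde U$, then $|U-e|\le2(|ce|+|Y|)$. This has probability $O(\sqrt\eta)$, since $U$ has a bounded density. Therefore $\mathbb E|\sigma'(U)-\sigma'(\tilde U)|\le C\sqrt\eta$, which proves the second claim. ∎

The variance $m(t,t)$ lies between $\min(1,\alpha)$ and $\max(1,\alpha)$. By induction, all variances $K^l(p,p)$ are bounded above and away from zero, and $\Theta$ is bounded. Applying Lem. 1 to each layer shows that, when $m$ changes by at most $\eta$ on $\{t,s\}^2$,

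$$
|\Delta K|\le C\eta,\qquad|\Delta\Theta|\le C\sqrt\eta. \tag{8}
$$

Since $m$ is Lipschitz, $\Theta$ is continuous in time and $\mathbb E|G_t(x)-G_s(x)|^2\le C|t-s|$. For each input, we take a version of $G$ that is continuous in time.

Write $\Theta(p,p')=\langle\psi(p),\psi(p')\rangle$ in a Hilbert space. The map $\psi$ is bounded and continuous in time.

**Lemma 2.** *Consider Eq. 4 with the lower limit $0$ replaced by $a\ge0$, and with $G$ replaced by a measurable, locally bounded forcing $H$. It has a unique locally bounded solution $Y$. This solution has the form $Y_t(x)=H_t(x)+\langle\psi(t,x),w_t\rangle$, where*

$$
|w_t|^2+2\int_a^te^{-(t-s)}\mathcal L(Y_s)\,ds\le2\int_a^te^{-(t-s)}\mathcal L(H_s)\,ds. \tag{9}
$$

*The solutions for two forcings satisfy*

$$
|\Delta Y_t(x)|\le|\Delta H_t(x)|+C\left(\beta\int_a^te^{-2(t-s)}\sum_i|\Delta H_s(x_i)|^2\,ds\right)^{1/2}. \tag{10}
$$

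*Proof.* Picard iteration gives existence and uniqueness on the training inputs, and the equation then determines all other values. Put $g_i(s)=\ell_i'(Y_s(x_i))$ and define

$$
\dot w_s=-w_s-\sum_ig_i(s)\,\psi(s,x_i),\qquad w_a=0 .
$$

This gives the stated representation. Abbreviating values at $x_i$ by a subscript, convexity yields

$$
\tfrac{d}{ds}|w|^2=-2|w|^2-2\sum_ig_i\,(Y_i-H_i)\le-2|w|^2-2\mathcal L(Y_s)+2\mathcal L(H_s).
$$

Integrating against $e^{-(t-s)}$ proves Eq. 9.

For two solutions, $\Delta g_i\,\Delta Y_i\ge(\Delta g_i)^2/\beta$, because $\ell_i'$ is nondecreasing and $\beta$-Lipschitz. Hence

$$
\tfrac{d}{ds}|\Delta w|^2=-2|\Delta w|^2-2\sum_i\Delta g_i(\Delta Y_i-\Delta H_i)\le-2|\Delta w|^2+\frac\beta2\sum_i(\Delta H_i)^2 .
$$

Integrating and using $|\psi|\le C$ proves Eq. 10. ∎

Fix the points $p_j=(t_j,\bar x_j)$ and a length $T\ge1$. We call $[a_j,t_j]$, with $a_j=(t_j-T)_+$, the $j$-th *window*. Let $\Phi_T(H)\in\mathbb R^k$ have as its $j$-th entry the value at $p_j$ of the solution started at $a_j$ with forcing $H$.

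If $a_j>0$, Eq. 10 shows that a change of the forcing bounded by $Re^{-(s-a_j)}$ changes this entry by at most

$$
CR\sqrt{BT}\,e^{-T}. \tag{11}
$$

On the $j$-th window, $F$ solves the equation started at $a_j$ with the additional forcing $e^{-(s-a_j)}\langle\psi(s,x),w_{a_j}\rangle$. This term vanishes if $a_j=0$. By Eqs. 7 and 9, $\mathbb E|w_{a_j}|^2\le CB$. Therefore

$$
\mathbb E\big|(F_{t_j}(\bar x_j))_j-\Phi_T(G)\big|\le CB\sqrt T\,e^{-T}. \tag{12}
$$

**Lemma 3.** *Let $H$ be continuous in time and, conditionally on some $\sigma$-field, centered Gaussian with covariance $\hat K$. Suppose that $\mathbb E(\hat K-K)^2\le\varepsilon^2$ at all pairs of points with times in the windows and with training or test inputs. Then*

$$
\mathsf d(\Phi_T(H),\Phi_T(G))\le C\sqrt B\,(NT\varepsilon^2)^{1/6}.
$$

*The same bound holds if $\Phi_T$ is defined with the kernel $\Theta$ for $\alpha=1$.*

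*Proof.* Put $\eta=(NT\varepsilon^2)^{1/3}$. We may assume $0<\eta\le1$, and then $\varepsilon\le\eta$.

For each $j$, take a unit atom at $p_j$, together with the product of $e^{-2(t_j-s)}ds$ on the window and the uniform measure on the training indices. Let $\nu$ be the sum of these measures on their disjoint union. Its mass is at most $2k$. By Eq. 10, $\Phi_T$ is $C\sqrt B$-Lipschitz in $L^2(\nu)$. This is the only property of $\Phi_T$ that we use.

In each window, round time down to a grid of mesh $\eta$ starting at $a_j$, and leave the atom unchanged. We have $\mathbb E|H_t(x)-H_s(x)|^2\le C|t-s|+4\varepsilon$. So rounding changes each of $H$ and $G$ by at most $C\sqrt\eta$ in $L^2(\mathbb P\otimes\nu)$.

The rounded processes lie in a subspace of $L^2(\nu)$ of dimension $J\le CNT/\eta$. Let $\hat\Sigma$ be the conditional covariance operator of the first and $\Sigma$ the covariance operator of the second. Then $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}\le C\varepsilon$. Realize the processes as $\hat\Sigma^{1/2}Z$ and $\Sigma^{1/2}Z$, with one independent standard Gaussian $Z$. By the Powers–Størmer inequality, their mean squared distance is at most

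$$
\mathbb E\|\hat\Sigma-\Sigma\|_{\rm tr}\le C\sqrt J\,\varepsilon\le C\eta .
$$

The triangle inequality gives the bound $C\sqrt{B\eta}$. ∎

### A.2 Main Technical Lemma

We first compare the Gaussian networks at two fixed times.

**Lemma 4.** *Fix $p=(t,x)$ and $p'=(s,x')$. Evaluate unprimed network quantities at $(x,\xi_t)$ and primed ones at $(x',\xi_s)$. The following hold w.o.p. for $1\le l\le L$, with constants independent of $p$ and $p'$:*

*(a) $|h^l\cdot h'^l/n-Q^l(p,p')|\le C\sqrt{\lambda/n}$.*

*(b) $\|W^{l+1}\|_{\rm op}\le C\sqrt n$, $\ |f(x;\xi_t)|\le C\sqrt\lambda$, and $\|b^l\|_\infty\le C\sqrt\lambda$.*

*(c) $|\nabla f(x;\xi_t)\cdot\nabla f(x';\xi_s)-\Theta(p,p')|\le C(\lambda/n)^{1/4}$.*

*Proof.* Condition on the layers below $l$ in both networks. The pairs $(z^l_j,z'^l_j)$, $j\le n$, are then independent and identically distributed centered Gaussians. For $l=1$, their covariance is $K^1$. For $l>1$, it is the entrywise product of $m$ and the Gram matrix of $h^{l-1}/\sqrt n$ and $h'^{l-1}/\sqrt n$.

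Bernstein's inequality and Lem. 1 prove (a) by induction, simultaneously for $(p,p)$, $(p,p')$ and $(p',p')$. They also give

$$
\Big|\frac1n\sum_j\sigma'(z^l_j)\sigma'(z'^l_j)-\dot Q^l\Big|\le C(\lambda/n)^{1/4}. \tag{13}
$$

The operator norm bounds are standard for Gaussian matrices, and they imply $|u^l|\le C$. Given the hidden layers, $f$ is Gaussian with variance $m(t,t)|h^L|^2/n$. This gives the bound on $f$.

For the backward pass, fix $l$ and write $W,W'$ for layer $l+1$ of the two networks. Let $P$ be the orthogonal projection onto the span of $h^l$ and $h'^l$. We have $b^l=R\,(W^{L+1})^\top$, where $R$ depends only on the hidden layers and $\|R\|_{\rm op}\le C$ w.o.p. Given the hidden layers, $Pb^l$ is thus a Gaussian vector of dimension at most two with bounded covariance. Hence $|Pb^l|\le C\sqrt\lambda$ w.o.p., and likewise for $b'^l$.

Let $(\tilde W,\tilde W')$ be an independent copy of $(W,W')$, and set

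$$
\hat b=\big(W(I-P)+\tilde WP\big)^\top u^{l+1},\qquad \hat b'=\big(W'(I-P)+\tilde W'P\big)^\top u'^{l+1}.
$$

Then $b^l-\hat b=Pb^l-P\tilde W^\top u^{l+1}$ has norm at most $C\sqrt\lambda$ w.o.p., and so does $b'^l-\hat b'$.

Now condition on $WP$, $W'P$ and all other layers. This determines both forward passes, as well as $u^{l+1}$ and $u'^{l+1}$. The two matrices in the last display still have the joint law of $(W,W')$. So the pairs $(\hat b_j,\hat b'_j)$ are independent centered Gaussians, with bounded variances w.o.p. and with covariance $m(t,s)\,u^{l+1}\cdot u'^{l+1}$. This gives $\|b^l\|_\infty\le C\sqrt\lambda$.

Replacing $b^l,b'^l$ by $\hat b,\hat b'$ in $u^l\cdot u'^l$ costs $O(\sqrt{\lambda/n})$. Bernstein's inequality and Eq. 13 therefore give

$$
u^l\cdot u'^l=m(t,s)\,\dot Q^l\;u^{l+1}\cdot u'^{l+1}+O\big((\lambda/n)^{1/4}\big).
$$

Finally,

$$
\nabla f(x;\xi_t)\cdot\nabla f(x';\xi_s)=(x\cdot x')\,u^1\cdot u'^1+\sum_{l=1}^L\frac{h^l\cdot h'^l}{n}\,u^{l+1}\cdot u'^{l+1}.
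$$

Substituting the preceding estimates produces the expansion of the recursion in Eq. 3. This proves (c). ∎

The next lemma extends these estimates to a tube around the path of $\xi$. Put $\varepsilon(r)=\sqrt\lambda\,(r^2/n)^{1/6}$.

**Lemma 5.** *Fix $1\le r\le n^{1/8}$ and a time interval $I$ of length at most $5\lambda$. With probability at least $1-1/n$, the following hold for all $t,s\in I$, all training or test inputs $x,x'$, and all $\theta,\theta'$ with $|\theta-\xi_t|\le r$ and $|\theta'-\xi_s|\le r$:*

*(i) $|f(x;\xi_t)|\le C\sqrt\lambda$ and $|\nabla f(x;\theta)|\le C$.*

*(ii) $|f(x;\theta)-f(x;\xi_t)-\nabla f(x;\theta)\cdot(\theta-\xi_t)|\le Cr\varepsilon(r)$.*

*(iii) $|\nabla f(x;\theta)\cdot\nabla f(x';\theta')-\Theta((t,x),(s,x'))|\le C\varepsilon(r)$.*

*Proof.* First fix $t$ and $x$, and put $\eta=(r^2/n)^{1/3}$. Given the lower layers, the coordinates of $z^l$ at $\xi_t$ are independent and, w.o.p., have bounded densities. Since $n\eta\ge n^{2/3}$, w.o.p. at most $Cn\eta$ of them lie within $\eta$ of a kink. We work on this event and on the event of Lem. 4.

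Let $|\theta-\xi_t|\le2r$, and let $\Delta$ denote the change from $\xi_t$ to $\theta$. The operator norm bounds persist at $\theta$. By induction, $|\Delta z^l|+|\Delta h^l|\le Cr$.

A coordinate can reach a kink only if it starts within $\eta$ of one or moves by more than $\eta$. Thus

$$
|\Delta\sigma'(z^l)|^2\le C\big(r^2+n\eta+r^2/\eta^2\big)\le Cn\eta .
$$

Expand $\Delta u^l$ so that $\Delta\sigma'(z^l)$ multiplies the vector $b^l$ at $\xi_t$. By Lem. 4(b),

$$
|\Delta u^l|\le C\sqrt{\lambda\eta}+Cr/\sqrt n+C|\Delta u^{l+1}|,\qquad\Delta u^{L+1}=0 .
$$

Since $\sqrt{\lambda\eta}=\varepsilon(r)\ge r/\sqrt n$, it follows that $|\nabla f|\le C$ and $|\Delta\nabla f|\le C\varepsilon(r)$ throughout the ball of radius $2r$.

Now take a union bound over the inputs and over pairs of points in a grid of mesh $n^{-3}$ in $I$. There are at most $Cn^2$ parameters, so w.o.p. $\xi$ moves by at most $C\sqrt{\lambda/n}\le1$ within each cell. Hence $\theta$ and $\xi_t$ both lie in the ball of radius $2r$ around the value of $\xi$ at the preceding grid point.

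Integrating the gradient along segments in that ball proves (i) and (ii). Lem. 4(c) and Eq. 8 prove (iii), because $(\lambda/n)^{1/4}\le\varepsilon(r)$. ∎

### A.3 Proof of Thm. 1

**Step 1: a local energy inequality.** Put $r_0=n^{1/8}$, so that $r_0\,\varepsilon(r_0)=\sqrt\lambda$. Work on the event of Lem. 5 with radius $r_0$, on an interval $I$ with left endpoint $a$. The difference $v=\theta-\xi$ is absolutely continuous and satisfies

$$
\dot v=-v-\sum_i\ell_i'(f_i)\nabla f_i,\qquad f_i=f(x_i;\theta_s). \tag{14}
$$

While $|v|\le r_0$, parts (i) and (ii) of Lem. 5 show that $c_i=f_i-\nabla f_i\cdot v$ satisfies $|c_i|\le C\sqrt\lambda$. By convexity,

$$
-\ell_i'(f_i)\,\nabla f_i\cdot v\le\ell_i(c_i)-\ell_i(f_i).
$$

Summing and using Eq. 7, we obtain

$$
\tfrac d{ds}|v_s|^2\le-2|v_s|^2-2V(\theta_s)+CB\lambda. \tag{15}
$$

Note that $B\lambda=o(r_0^2)$. If $|v_a|\le r_0/2$, then $v$ cannot leave the ball during $I$, and

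$$
|v_s|^2\le e^{-2(s-a)}|v_a|^2+CB\lambda,\qquad s\in I. \tag{16}
$$

Taking $I=[0,5\lambda]$ and $v_0=0$ proves the theorem for $t\le5\lambda$.

**Step 2: domination at all later times.** Let $t_0=2\lambda$. On the event just used, Eq. 15 gives $\int_0^{t_0}V(\theta_s)\,ds\le CB\lambda^2$. Eq. 7 and Lem. 5(i) give $|\nabla V|^2\le CBV$ along the path. Also $|f_i|\le C\sqrt{B\lambda}$, so $V(\theta_{t_0})\le CB^2\lambda$. Hence there is a deterministic $M=CB^2\lambda^2$ such that, with probability at least $1-C/n$,

$$
\int_0^{t_0}|\nabla V(\theta_s)|^2ds<M,\qquad V(\theta_{t_0})\le M,\qquad|\theta_{t_0}|^2\le Cn^2. \tag{17}
$$

Let $\zeta_s=\nabla V(\theta_s)/\sqrt2$ until $\int_0^s|\nabla V|^2$ reaches $M$, and let $\zeta_s=0$ afterwards. Define

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\left(\int_0^{t_0}\zeta_s\cdot d\omega_s-\frac12\int_0^{t_0}|\zeta_s|^2ds\right).
$$

Since $\int|\zeta_s|^2ds\le M/2$, Girsanov's theorem applies. Under $\mathbb Q$, the process $\theta$ agrees until the stopping time with an Ornstein–Uhlenbeck process whose law at $t_0$ is $\mathcal N(0,m(t_0,t_0)I)$. We have $m(t_0,t_0)=1+O(n^{-4})$. So this law has density at most $2$ with respect to $\gamma$ on $\{|\theta|^2\le Cn^2\}$.

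Under $\mathbb P$, the ratio $d\mathbb P/d\mathbb Q$ is at most $e^{M/2}$ times an exponential martingale of mean one. By Markov's inequality, it is at most $ne^{M/2}$ with probability at least $1-1/n$. Let $\Omega$ be the event on which this bound and Eq. 17 hold. For every Borel set $A$,

$$
\mathbb P(\Omega,\ \theta_{t_0}\in A)\le2ne^{M/2}\,\gamma(A\cap\{V\le M\})\le2ne^{3M/2}\int_Ae^{-V}d\gamma .
$$

The event $\Omega$ is determined by time $t_0$, and $e^{-V}\gamma$ is invariant. By the Markov property, the last bound holds at every later time. Since $V\ge0$,

$$
\mathbb P(\theta_a\in A)\le2ne^{3M/2}\,\gamma(A)+\mathbb P(\Omega^c)\qquad\text{for all }a\ge t_0, \tag{18}
$$

where $\mathbb P(\Omega^c)\le C/n$.

**Step 3: a new Gaussian reference point.** Let $t>5\lambda$ and $a=t-3\lambda$. Suppose that a closed set $A$ satisfies $\mathbb P(\theta_a\in A)>\mathbb P(\Omega^c)+1/n$. By Eq. 18, $\gamma(A)\ge e^{-3M/2}/(2n^2)$. Gaussian concentration gives

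$$
1-\gamma(A^{r_0/2})\le2n^2\exp\big(3M/2-n^{1/4}/16\big)\le1/n,
$$

because $M\le Cn^{1/5}$. Therefore every closed $A$ satisfies

$$
\mathbb P(\theta_a\in A)\le\gamma(A^{r_0/2})+C/n .
$$

By Strassen's theorem, there is $\xi'_a\sim\gamma$ with $\mathbb P(|\theta_a-\xi'_a|>r_0/2)\le C/n$. We sample it from $\theta_a$ using independent auxiliary randomness, so that it is independent of the increments of $\omega$ after $a$.

Continue $\xi'$ as an Ornstein–Uhlenbeck process driven by $\omega$. It has the law of the reference process for $\alpha=1$, so Lem. 5 applies to it on $[a,t]$. The difference $\theta-\xi'$ satisfies Eq. 14. By Eq. 16, with probability at least $1-C/n$,

$$
|\theta_s-\xi'_s|^2\le CB\lambda\qquad\text{for all }s\in[t-\lambda,t].
$$

On this interval, w.o.p.,

$$
|\xi'_s-\xi_s|=e^{-(s-a)}|\xi'_a-\xi_a|\le n^{-2}\cdot Cn\le1 .
$$

The triangle inequality completes the proof. ∎

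### A.4 Proofs of the Results in Sec. 4

**Proof of Thm. 2.** Use windows with $T=\lambda$, and put $G^n_s(x)=f(x;\xi_s)$. We compare the network with $\Phi_T(G^n)$, then with $\Phi_T(G)$, and then with $F$.

Fix one window $[a,t]$. By Thm. 1, with probability at least $1-C/n$, we have $|v_s|\le r:=C\sqrt{B\lambda}$ on the whole window. Assume also the events of Lem. 5 for the radii $r$ and $r_0$. Integrating Eq. 15 gives $\int_a^se^{-(s-u)}V(\theta_u)\,du\le CB\lambda$. Writing $g_i(u)=\ell_i'(f(x_i;\theta_u))$, Eq. 7 and the Cauchy–Schwarz inequality yield

$$
\int_a^se^{-(s-u)}\sum_i|g_i(u)|\,du\le CB\sqrt\lambda. \tag{19}
$$

By Eq. 14,

$$
v_s=e^{-(s-a)}v_a-\sum_i\int_a^se^{-(s-u)}g_i(u)\nabla f(x_i;\theta_u)\,du .
$$

Insert this in Lem. 5(ii), and replace the inner products of gradients using Lem. 5(iii). On the training and test inputs, we obtain

$$
f(x;\theta_s)=G^n_s(x)+E_s(x)-\sum_i\int_a^se^{-(s-u)}\Theta\big((s,x),(u,x_i)\big)g_i(u)\,du,
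$$

where, by Eq. 19,

$$
|E_s(x)|\le CB\sqrt\lambda\,\varepsilon(r)+Ce^{-(s-a)}|v_a| .
$$

Thus the network solves the equation of Lem. 2 with forcing $G^n+E$. Recall that $v_a=0$ if $a=0$. Eqs. 10 and 11, with a union bound over the $k$ windows, show that with probability at least $1-C/n$,

$$
\big|(f(\bar x_j;\theta_{t_j}))_j-\Phi_T(G^n)\big|\le CB^{3/2}\sqrt\lambda\,\varepsilon(r)+\frac{CB\lambda}n\le C\left(\frac{B^{10}\lambda^7}{n}\right)^{1/6}\le C\delta_n .
$$

Next, condition on the entire paths of the hidden layers of $\xi$. The last layer is an independent Gaussian process, so $G^n$ is conditionally centered Gaussian with covariance

$$
\hat K(p,p')=m(t,s)\,\frac{h^L(x;\xi_t)\cdot h^L(x';\xi_s)}n .
$$

Every fixed moment of $|h^L|^2/n$ is bounded. This follows by induction over the layers, using conditional Gaussianity and Jensen's inequality. Together with Lem. 4(a), it gives $\mathbb E(\hat K-K)^2\le C\lambda/n$ at all pairs of points. By Lem. 3,

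$$
\mathsf d(\Phi_T(G^n),\Phi_T(G))\le C\sqrt B\,(N\lambda^2/n)^{1/6}\le C\delta_n .
$$

Finally, by Eq. 12, $\Phi_T(G)$ is within $CB\sqrt\lambda/n$ of $(F_{t_j}(\bar x_j))_j$ in $L^1$. Adding the three errors and the failure probability proves the theorem. ∎

**Proof of Cor. 1.** Write Eq. 4 in the variable $\tau=\beta t$. Its nonlinearities become $\bar\ell_i'$, which are $1$-Lipschitz and satisfy $|\bar\ell_i'(0)|\le\sqrt2$. By Eq. 8, on $[0,\tau]$ its forcing differs from $G_0$ by $O_\tau(\beta^{-1/2})$ in $L^2$. Its kernel differs from the NTK at initialization by $O_\tau(\beta^{-1/2})$. Grönwall's inequality bounds $\bar F$ in $L^2$ on this interval, and then gives

$$
\|F_{\tau/\beta}(\bar X)-\bar F_\tau(\bar X)\|_{L^2}\le C_{N,\tau}\,\beta^{-1/2}.
$$

Together with Thm. 2, this proves Eq. 5.

For Eq. 6, we may assume $t\ge2$. A star denotes the corresponding object for $\alpha=1$. Let $t'\ge t$, and use the window of length $T=t/2$ ending at $t'$. On this window $|m-m^*|\le Ce^{-t}$. By Eq. 8,

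$$
|K-K^*|\le Ce^{-t},\qquad|\Theta-\Theta^*|\le Ce^{-t/2}.
$$

Regard $F$ as a solution on the window with kernel $\Theta^*$. Its forcing is $G$, plus the memory term used for Eq. 12, plus a term bounded by

$$
Ce^{-t/2}\int_0^se^{-(s-u)}\sum_i|\ell_i'(F_u(x_i))|\,du .
$$

By Eqs. 7 and 9, this last term has $L^2$ norm at most $CBe^{-t/2}$. Eqs. 10 and 11, followed by Lem. 3 with $H=G^*$, give

$$
\mathsf d\big(F_{t'}(\bar X),\Phi_T^*(G^*)\big)\le CB^{3/2}\sqrt t\,e^{-t/2}+C\sqrt B\,(Nte^{-2t})^{1/6}\le CB^{3/2}e^{-t/4}.
$$

The starred kernels are invariant under time shifts, so the law of $\Phi_T^*(G^*)$ does not depend on $t'$. Hence

$$
\mathsf d(F_t(\bar X),F_{t'}(\bar X))\le CB^{3/2}e^{-t/4}\qquad\text{for all }t'\ge t .
$$

Apply Thm. 2 at time $t'$, and let $t'\to\infty$ with $n$ fixed. For $\theta\sim\pi_n$, this gives

$$
\mathsf d\big(F_t(\bar X),f(\bar X;\theta)\big)\le CB^{3/2}e^{-t/4}+C\delta_n .
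$$

The process $F$ does not depend on $n$, so we may now let $n\to\infty$ with the data and losses fixed. Under $\gamma$, the outputs on the training and test inputs converge in law to the NNGP, by Lem. 4(a). The weight $e^{-\mathcal L}$ is positive, bounded and continuous. As in [5], the outputs under $\pi_n$ therefore converge in law to $\Pi$. We conclude that $\mathsf d(F_t(\bar X),\Pi)\le CB^{3/2}e^{-t/4}$. One more application of Thm. 2 proves Eq. 6. ∎

**Proof of Cor. 2.** We first check that the symmetric kernel $\Theta_\rho$ is positive semidefinite for $\rho\in[0,1]$. The recursion in Eq. 3 gives a positive semidefinite kernel for any covariance $m$ on any index set. Take $J$ indices with unit variance and mutual covariance $\rho$. Summing over the indices gives $J\Theta_1+J(J-1)\Theta_\rho\succeq0$. Dividing by $J^2$ and letting $J\to\infty$ proves the claim. In particular, $\mathcal K_q\succeq0$.

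By Eq. 9, $\mathbb E|F_t(x)|$ is bounded in $t$. Take expectations in Eq. 4, multiply by $qe^{-qt}$, and integrate over $t$. With the substitution $\rho=e^{-(t-s)}$, we obtain

$$
\mathbb EF_S(x)=\beta\,\mathcal K_q(x,X)\big(y-\mathbb EF_S(X)\big).
$$

Solving first on $X$ gives the stated formula.

Continuity of $\Theta_\rho$ gives $q\mathcal K_q\to\Theta_1$ as $q\to\infty$, and $\Theta_1$ is the NTK. For the other limit, the variances in Eq. 3 do not depend on $\rho$. Gaussian integration by parts therefore gives

$$
\partial_\rho K^1=x\cdot x',\qquad\partial_\rho K^{l+1}=Q^l+\rho\,\dot Q^l\,\partial_\rho K^l .
$$

This is the recursion for $\Theta$, so $\partial_\rho K=\Theta_\rho$. Since $K=0$ at $\rho=0$, the limit $\int_0^1\Theta_\rho\,d\rho$ of $\mathcal K_q$ as $q\to0$ is the NNGP kernel. This last identity also appears in [6]. ∎
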